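# A Short Proof of Modified Integer Rounding for the Divisible Case of the Skiving Stock Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the one-dimensional skiving stock problem belongs to the divisible case if every item length divides the required product length. Martinovic and Scheithauer proved that, for such instances, the optimal values of the problem and of its continuous relaxation differ by less than two. We prove this theorem in a few lines, without sorting the items, reallocating them or distinguishing cases. The proof reserves one bin for each large item length, an idea borrowed from an olympiad problem on packing unit fractions. One additional step gives the known bound 3/2 for the same class of instances.

**Key words:** Skiving Stock Problem, Bin Covering, Modified Integer Round-Down Property, Divisible Case, Unit Fractions

## 1 Introduction and Preliminaries

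The one-dimensional skiving stock problem, also called dual bin packing or bin covering, asks how many products of length at least $L$ can be assembled from a supply of shorter items [AJKL84], [Zak03]. An instance $E=(m,l,L,b)$ consists of positive integers $L>l_1>\dots>l_m$ and of the numbers $b_1,\dots,b_m\in\mathbb N$ of available items of these lengths. Each item may be used at most once.

A *pattern* is a vector $a\in\mathbb Z_+^m$ with $l^\top a\ge L$. Let $a^j$, $j\in J$, be the componentwise minimal patterns. Every pattern contains a minimal one, so the largest number of products is

$$
z^*(E)=\max\Big\{\sum_{j\in J}x_j \;\Big|\; \sum_{j\in J}x_ja^j\le b,\ x\in\mathbb Z_+^J\Big\}.
$$

Allowing real $x\ge0$ gives the *continuous relaxation*, with optimal value $z_c^*(E)$. The difference $\Delta(E):=z_c^*(E)-z^*(E)$ is the *gap*, and $E$ has the *modified integer round-down property* (MIRDP) if $\Delta(E)<2$. Zak [Zak03] conjectured that this always holds. Recent preprints exhibit unbounded gaps (see [Rip26, Section 7] and the references there), so some restriction on $E$ is needed.

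We treat the *divisible case*, in which $l_i\mid L$ for all $i$. Its MIRDP is the main theorem of Martinovic and Scheithauer [MS15, Theorems 8 and 9]. Their proof runs the first fit decreasing heuristic, estimates the number of bins and the number of items in each bin, and then empties one or two bins into the others. The bound 2 was later lowered to 3/2 [MS17], [MS18a] by an analysis of the best fit decreasing heuristic. It was lowered to 4/3 [Mar20] by two reductions to representative instances. We describe these later papers from their published summaries and claim no priority for any individual step below.

Section 2 proves the MIRDP of the divisible case by one direct allocation of the items. Section 3, which is not needed for that proof, recovers the bound 3/2 in the same way. No earlier result is used in either proof.

## 2 A direct proof of the MIRDP of the divisible case

Dividing all lengths by $L$ does not change the patterns. We therefore assume $L=1$, so that every item of a divisible instance has length $1/k$ for an integer $k\ge2$. The *load* of a bin is the total length of its items. A bin is *filled* if its load is at least 1, and each filled bin yields a product.

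The closest earlier argument we know concerns packing. Problem 5 of the 2014 International Mathematical Olympiad [IMO14] asks to split unit fractions of sum at most $99+\frac12$ into at most 100 groups of sum at most 1. Its standard solution merges equal fractions, reserves the $k$-th group for the denominators $2k-1$ and $2k$, and adds the small fractions greedily. We take the reserved bins and the greedy completion from there. For the MIRDP, one denominator per bin suffices and the merging can be omitted.

Setting aside products of length exactly 1 is also done in [MS15]. The proof of Lemma 6 in that paper uses the fact that the remaining items of length at least $1/k$ fit into $k-1$ bins. Related packing bounds for unit fractions appear in [ST92] and [BLT07].

About the relaxation we need only the usual bound by total length.

**Lemma 1.** *Every instance with $L=1$ satisfies $z_c^*(E)\le l^\top b$.*

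*Proof.* If $x$ is feasible, then $\sum_j x_j\le\sum_j x_j\,l^\top a^j\le l^\top b$. ∎

**Theorem 2.** *Let $E=(m,l,1,b)$ be an instance of the divisible case. Then*

$$
l^\top b<z^*(E)+2. \tag{1}
$$

*Consequently, $\Delta(E)<2$ and $z^*(E)\ge\lfloor l^\top b\rfloor-1$.*

*Proof.* We allocate all items in three steps.

i) As long as there are $k$ unused items of length $1/k$ for some $k$, join them into a product of length 1. Let $p$ products arise, and set $n:=z^*(E)-p+1\ge1$. The remaining items cannot fill $n$ bins, since this would give $z^*(E)+1$ products.

ii) Take $n$ empty bins. For $k=1,\dots,n$, put all remaining items of length $1/k$ into the $k$-th bin. There are fewer than $k$ of them, so no bin is filled.

iii) Every item still left has length at most $1/n$. Put these items, one at a time and in any order, into bins that are not yet filled. By i), such a bin always exists.

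Every bin ends with a load below $1+1/n$, because a load below 1 is only ever increased by at most $1/n$ in step iii). Hence

$$
l^\top b<p+n\Big(1+\frac1n\Big)=z^*(E)+2 .
$$

This is (1). Lemma 1 now gives $\Delta(E)<2$, and the integrality of $z^*(E)$ gives $\lfloor l^\top b\rfloor\le z^*(E)+1$. ∎

The last inequality of the theorem is tight. For $l=(\frac12,\frac13,\frac17)^\top$ and $b=(1,2,6)^\top$, one has $l^\top b=\frac{85}{42}$ and $z^*(E)=1$ [MS15, Remark 3].

**Remark 3.** The same steps construct at least $\lfloor l^\top b\rfloor-1$ products without knowledge of $z^*(E)$. After step i), choose $n:=\lfloor l^\top b\rfloor-1-p$ instead. If $n\le0$, there is nothing left to do. Otherwise, carry out ii) and iii), and stop when all $n$ bins are filled. The items cannot run out earlier, since the bins hold a total length below $n+1$, whereas $l^\top b-p\ge n+1$.

**Remark 4.** The proof of Theorem 2 uses divisibility only for items longer than $1/n$, and $n\le z^*(E)+1$. The theorem therefore holds, with the same proof, whenever all items longer than $1/(z^*(E)+1)$ are unit fractions.

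## 3 A refinement of the upper bound

If the merging step of the olympiad solution is retained, each bin can be reserved for two denominators. This gives the bound of [MS17].

**Theorem 5.** *Let $E=(m,l,1,b)$ be an instance of the divisible case. Then $l^\top b<z^*(E)+\frac32$, and hence $\Delta(E)<\frac32$.*

*Proof.* Apply the following operations for as long as possible:

- replace $k\ge2$ items of length $1/k$ by one item of length 1;
- replace two items of length $1/(2k)$, $k\ge1$, by one item of length $1/k$.

Each operation preserves the total length and reduces the number of items, so the process ends. Products made from the new items are also products made from the original ones.

Set aside the items of length 1. Let $p$ be their number, and set $n:=z^*(E)-p+1\ge1$. As before, the remaining items cannot fill $n$ bins. For $k=1,\dots,n$, put all remaining items of lengths $1/(2k-1)$ and $1/(2k)$ into the $k$-th bin. There are at most $2k-2$ items of the first kind and at most one of the second, so the load is at most

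$$
\frac{2k-2}{2k-1}+\frac1{2k}<1 .
$$

Every item still left is shorter than $1/(2n)$. Put these items one at a time into bins that are not yet filled. All loads stay below $1+1/(2n)$, and therefore

$$
l^\top b<p+n\Big(1+\frac1{2n}\Big)=z^*(E)+\frac32 .
$$

Lemma 1 gives the bound on the gap. ∎

## 4 Conclusion and outlook

The MIRDP of the divisible case follows from one count. Once the large items have bins of their own, each of $n$ bins exceeds the required length by less than $1/n$, so the total excess is less than one product. Reserving two denominators per bin halves this estimate.

We have not recovered the bound 4/3 of [Mar20], and it would be interesting to obtain it from an equally short allocation. In the other direction, the divisible case contains instances with gaps arbitrarily close to 22/21 [MS15, Corollary 18]. Evidence that this value is the best possible upper bound is given in [MS18b].

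## References

[AJKL84] S. F. Assmann, D. S. Johnson, D. J. Kleitman, J. Y.-T. Leung. On a dual version of the one-dimensional bin packing problem. *Journal of Algorithms* 5 (1984), 502–525.

[BLT07] A. Bar-Noy, R. E. Ladner, T. Tamir. Windows scheduling as a restricted version of bin packing. *ACM Transactions on Algorithms* 3(3) (2007), Article 28.

[IMO14] 55th International Mathematical Olympiad, Cape Town, 2014. Problem 5 and its solution.

[Mar20] J. Martinovic. A note on the integrality gap of cutting and skiving stock instances: Why 4/3 is an upper bound for the divisible case? Preprint MATH-NM-01-2020, Technische Universität Dresden, 2020.

[MS15] J. Martinovic, G. Scheithauer. Integer rounding and modified integer rounding for the skiving stock problem. Preprint MATH-NM-02-2015, Technische Universität Dresden, 2015.

[MS17] J. Martinovic, G. Scheithauer. An upper bound of $\Delta(E)<3/2$ for skiving stock instances of the divisible case. *Discrete Applied Mathematics* 229 (2017), 161–167.

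[MS18a] J. Martinovic, G. Scheithauer. An improved upper bound for the gap of skiving stock instances of the divisible case. In *Operations Research Proceedings 2017*, Springer, 2018, 179–184.

[MS18b] J. Martinovic, G. Scheithauer. Combinatorial investigations on the maximum gap for skiving stock instances of the divisible case. *Annals of Operations Research* 271(2) (2018), 811–829.

[Rip26] A. Ripatti. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.

[ST92] G. Scheithauer, J. Terno. About the gap between the optimal values of the integer and continuous relaxation one-dimensional cutting stock problem. In *Operations Research Proceedings 1991*, Springer, 1992, 439–444.

[Zak03] E. J. Zak. The skiving stock problem as a counterpart of the cutting stock problem. *International Transactions in Operational Research* 10 (2003), 637–650.
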